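\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp Test Set Sizes for the Regular Overfitting Meter\\
\large\em From $T\ln m$ to $T/\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regular meter of Hubis, Wu and Zhang lets a developer submit $T$ models to one hidden
test set, and answers each submission with one of $m$ signals. Their main theorem shows
that about $(T\ln m+\ln(1/\delta))/(2\epsilon^2)$ labels keep every test loss within
$\epsilon$ of its expectation, with probability $1-\delta$. Its proof counts the possible
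submissions.

In this paper, we determine the required size up to a factor $1+o(1)$, for the same meter
and the same guarantee. We consider the 0-1 loss, with $T\to\infty$ and
$T=\epsilon^{-o(1)}$. If the ranges of the meter are wider than $2\epsilon$ and $\delta$
is fixed, the answer is $T/(2\pi\epsilon^2)$. Thus $\ln m$ can be replaced by $1/\pi$, and
by nothing smaller. We also find the sharp constant for every smaller $\delta$, and we show
that $\ln m$ can be replaced by $1/2$ however narrow the ranges are. The proof combines an
extremal inequality for linear decision trees in Gaussian space with a transfer principle
that holds for every data distribution.
\end{abstract}

\section{Introduction}

A test set that is consulted throughout the development of a machine learning application
gradually stops being a fair test. Hubis, Wu and Zhang~\cite{meter} manage this problem
with a system called \texttt{ease.ml/meter}. It hides the test set and reports only which
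of $m$ ranges contains the gap between a model's validation loss and its test loss. For
$T$ adaptive submissions, their Theorem~1 asks for a test set of size
\begin{equation}\label{eq:source}
 n>\frac{1}{2\epsilon^2}\ln\frac{2m(m^T-1)}{(m-1)\delta}
 \approx\frac{T\ln m+\ln(1/\delta)}{2\epsilon^2}.
\end{equation}

\medskip\noindent{\bf (Motivating Questions)}
Test labels are the main cost of running the meter, so we ask two questions about this bound.
\begin{center}\em
(Q1) Does a meter with more signals really need more labels?\\[0.3em]
(Q2) What is the true label cost of one more submission?
\end{center}

\noindent{\bf (Scope)}
We leave the meter unchanged. It is deterministic, its signals are exact, and the whole
test set must generalize for every submitted model. The developer and the data distribution
are arbitrary. We work with the 0-1 loss, which is the focus of~\cite{meter}.

\paragraph*{Technical Challenges and Contributions}
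Counting treats a signal as an arbitrary message about the test set. In fact a signal only
compares an average with thresholds, and this is an inefficient way to help a developer
overfit. The challenge is to show that it remains inefficient after many adaptive steps.
The developer can use earlier steps to learn some counts exactly, or to isolate a few test
examples, and a direct appeal to the central limit theorem then fails.

\medskip\noindent{\bf C1.}
We give matching upper and lower bounds on the test set size, including the leading
constant, for all $\delta\le1/2$ (Theorem~\ref{thm:main}). For fixed $\delta$, a submission
costs $1/(2\pi\epsilon^2)$ labels. This improves Equation~\ref{eq:source} by a factor
$\pi\ln m$, which is about $5$ for five signals.

\medskip\noindent{\bf C2.}
We remove the dependence of the leading term on $m$ without any assumption on the ranges
(Theorem~\ref{thm:narrow}). For fixed $\delta$, a submission costs at most $1/(4\epsilon^2)$
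labels.

\medskip\noindent{\bf C3.}
We prove the two tools behind these results. Proposition~\ref{prop:gauss} identifies the
best adaptive strategy when test losses are Gaussian. Proposition~\ref{prop:transfer} shows
that no data distribution allows a substantially better one.

\paragraph*{Relationship with Previous Work}
To our knowledge, the best previous guarantees for exact signals come from description
length~\cite{ladder,holdout,meter}. Known attacks on exact scores already achieve
overfitting of order $\sqrt{T/n}$~\cite{ladder,shaky,multiclass}, so the linear growth in
$T$ is expected. What is new here is the sharp constant, which lies strictly below the
description length bound even for two signals. Randomized mechanisms can grow like
$\sqrt T$~\cite{stability,dk,gribelyuk}, but they do not return the exact range, and our
lower bound shows that they cannot. Section~\ref{sec:related} gives more detail.

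\paragraph*{Limitations}
Our results are asymptotic. To come within a factor $1+\eta$ of the sharp size we need
$T\ge C$ and $\epsilon\le T^{-C}$, and the constant $C=C(\eta)$ in our proof is large. We
therefore do not certify new label counts for small settings such as $T=10$ and
$\epsilon=0.01$. We also leave open whether the same constant holds when $T$ is large
compared with $1/\epsilon$, or for real-valued losses.

\section{Preliminaries}

\subsection{The Regular Meter}

The test set consists of $n$ independent labeled examples $x_1,\dots,x_n$ from an unknown
distribution. A model $H$ has a loss $q(x)\in\{0,1\}$ on each example. We write
\[
 N(q)=\sum_{i=1}^n q(x_i),\qquad \mu(q)=\E\,q(x_1),\qquad \Delta_H=N(q)/n-\mu(q),
\]
and call $N(q)$ the \emph{count} of $q$.

The meter has boundaries $0=r_0<r_1<\dots<r_m=1$, where $m\ge2$. They divide $[0,1]$ into
$m$ ranges, and each boundary belongs to one adjacent range. If $H$ has validation loss $c$,
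the meter returns the index of the range containing $|c-N(q)/n|$. The ranges are \emph{wide}
if each is longer than $2\epsilon$. For comparison, the example in~\cite{meter} pairs a range
of length $0.05$ with a tolerance of $0.01$.

The developer has full access to the validation set, and learns about the test set only
through the signals. She submits $H_1,\dots,H_T$. By conditioning on her other data and her
random choices, we may assume that each model and its validation loss are determined by the
earlier signals.

\begin{definition}
The test set \emph{overfits} if $|\Delta_{H_t}|>\epsilon$ for some $t\le T$. A size $n$ is
\emph{sufficient} if this has probability at most $\delta$ for every data distribution,
validation set and developer.
\end{definition}

\subsection{Dependency Trees}

An $M$-ary \emph{query tree} has, at each internal node, a 0-1 function $q$ and at most
$M-1$ half-integer \emph{cuts}. The cuts divide $\R$ into half-open intervals, one for each
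child. The test set moves to the child whose interval contains $N(q)$. Each leaf carries a
0-1 function $f$. The \emph{score} of the tree is
\[
 Z=2\,\bigl(N(f)-n\mu(f)\bigr)/\sqrt n,
\]
evaluated at the leaf that is reached.

\begin{lemma}\label{lem:tree}
Let $M=2$ if the ranges are wide, and $M=2m-1$ in general. For every developer there are
$2T$ query trees with the following properties. They are $M$-ary, have depth less than $T$,
and have at most $2M^T$ leaves in total. If the test set overfits, one of them has score
$Z>2\epsilon\sqrt n$.
\end{lemma}

The proof is in Appendix~\ref{app:tree}.

\medskip\noindent{\bf (Baseline: Counting)}
Hoeffding's inequality at each leaf gives
\begin{equation}\label{eq:count}
 \Pr[\text{the test set overfits}]\le 2M^Te^{-2n\epsilon^2}.
\end{equation}
For wide ranges, this easy refinement of~\cite{meter} already replaces $\ln m$ by $\ln2$.
We use it as a second, stronger baseline.

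\section{Monitoring Overfitting}

\subsection{Weighing the Dependency Tree}

We first consider a Gaussian version of the problem. Let $G$ be a standard Gaussian vector
in any finite dimension. An $M$-ary \emph{Gaussian tree} branches, at each internal node,
according to which of at most $M$ intervals contains some linear function of $G$. Each leaf
carries a vector $u$ with $\|u\|\le1$. The score is $\ip{u}{G}$ at the leaf that is reached.

Let $g$ be a standard normal variable, with density $\varphi$ and distribution function
$\Phi$. Define
\[
 \psi(s)=\ln\E e^{s|g|}=\frac{s^2}{2}+\ln\bigl(2\Phi(s)\bigr),\qquad
 I(x)=\sup_{s\ge0}\bigl(sx-\psi(s)\bigr).
\]
Also let $\bar I(x)=(x^2-1-\ln x^2)/2$ for $x\ge1$, and $\bar I(x)=0$ for $x<1$.

\begin{proposition}[Gaussian Trees]\label{prop:gauss}
Let $Z$ be the score of a Gaussian tree.
\begin{enumerate}
\item[(a)] If the tree is binary and has depth at most $T$, then
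$\E e^{s\sqrt T Z}\le e^{T\psi(s)}$ for all $s\ge0$. Hence $\Pr[Z>x\sqrt T]\le e^{-TI(x)}$.
\item[(b)] If the tree has depth less than $T$, then $\Pr[Z>x\sqrt T]\le e^{-T\bar I(x)}$,
for every $M$.
\end{enumerate}
\end{proposition}

The moment bound in (a) is an equality for the tree that asks for the signs of $T$
coordinates and scores $(|G_1|+\dots+|G_T|)/\sqrt T$. This score is about $\sqrt{2T/\pi}$.
In contrast, $T$ unrestricted bits could name the largest of $2^T$ coordinates and score
about $\sqrt{2T\ln2}$. Counting cannot tell these two kinds of feedback apart.

The proof is in Appendix~\ref{app:gauss}. It gives each node a weight in place of a unit
count. The set of vectors that reach a node is convex, and this limits how much a split can
increase the total weight.

\subsection{From Gaussian Vectors to Test Sets}

Let $\Gamma_M(y)$ be the supremum of $\Pr[Z>y]$ over $M$-ary Gaussian trees of depth less
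than $T$.

\begin{proposition}[Transfer]\label{prop:transfer}
For all $\zeta,A>0$ and $M\ge2$ there is a constant $C$ with the following property. If
$T\ge C$ and $n\ge T^C$, then every $M$-ary query tree of depth less than $T$ satisfies
\[
 \Pr[Z>y]\le e^{\zeta T}\,\Gamma_M(y-2)+e^{-AT}
\]
for every data distribution and every $y$.
\end{proposition}

The tree may contain exponentially many functions, far more than $n$, so we approximate it
one path at a time. Queries whose counts are far from their cuts can be answered from a
Gaussian vector. Almost all other queries turn out to depend only on a few exact counts and
a tiny part of the domain. We guess these counts, and we answer such queries from an
independent sample. The proof is in Appendix~\ref{app:transfer}.

\subsection{Regular Meter}

The function $I$ is finite and convex. It vanishes up to $\sqrt{2/\pi}$ and then increases
strictly to infinity. For $\rho\ge0$, let $a(\rho)\ge\sqrt{2/\pi}$ be the solution of
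$I(a)=\rho$.

\begin{theorem}[Regular Meter]\label{thm:main}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $T\ge C$,
$0<\epsilon\le T^{-C}$ and $0<\delta\le1/2$, and let the ranges be wide. Put
\[
 n_0=\frac{T\,a(\rho)^2}{4\epsilon^2},\qquad\text{where }\rho=\frac{\ln(1/\delta)}{T}.
\]
\begin{enumerate}
\item[(i)] Every $n\ge(1+\eta)n_0$ is sufficient.
\item[(ii)] If $r_1\le1/2$, no $n\le(1-\eta)n_0$ is sufficient.
\end{enumerate}
In particular, $n_0=(1+o(1))\,T/(2\pi\epsilon^2)$ whenever $\ln(1/\delta)=o(T)$.
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. Neither $n_0$ nor $C$
depends on $m$.

\medskip\noindent{\bf (Comparison to Baseline)}
For $s\ge0$ we have $\ln(2\Phi(s))<\ln2$. Concavity of $\ln\Phi$ also gives
$\ln(2\Phi(s))\le s\sqrt{2/\pi}$. Therefore
\begin{equation}\label{eq:closed}
 n_0<\frac{T\ln2+\ln(1/\delta)}{2\epsilon^2}
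 \qquad\text{and}\qquad
 n_0\le\frac{\bigl(\sqrt{T/\pi}+\sqrt{\ln(1/\delta)}\bigr)^2}{2\epsilon^2}.
\end{equation}
For fixed $\delta$, the saving tends to $\pi\ln m$ over Equation~\ref{eq:source}, and to
$\pi\ln2\approx2.18$ over Equation~\ref{eq:count}.

\subsection{Arbitrary Ranges}

With narrow ranges, all $m$ signals can be about equally likely at every step. The
transcript then carries about $T\ln m$ nats. Even so, the factor $\ln m$ is unnecessary.
Let $\bar a(\rho)\ge1$ be the solution of $\bar I(\bar a)=\rho$.

\begin{theorem}[Arbitrary Ranges]\label{thm:narrow}
For every $\eta\in(0,1)$ and $m\ge2$ there is a constant $C$ with the following property.
Let $T\ge C$, $0<\epsilon\le T^{-C}$ and $0<\delta\le1/2$. For any $m$ ranges, every
\[
 n\ge(1+\eta)\,\frac{T\,\bar a(\rho)^2}{4\epsilon^2},
 \qquad\text{where }\rho=\frac{\ln(1/\delta)}{T},
\]
is sufficient. Here $\bar a(\rho)\to1$ as $\rho\to0$.
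\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\medskip\noindent{\bf (Comparison to Baseline)}
For fixed $\delta$, the saving over Equation~\ref{eq:source} tends to $2\ln m$.

\section{Evaluation of the Bounds}

Table~\ref{tab} lists the limiting number of labels per submission, in units of
$1/\epsilon^2$. The entries are values of the formulas above.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
Bound & Ranges & $\rho=0$ & $\rho=0.1$ & $\rho=1$\\
\hline
Equation~\ref{eq:source}, $m=50$ & any & 1.956 & 2.006 & 2.456\\
Equation~\ref{eq:source}, $m=5$ & any & 0.805 & 0.855 & 1.305\\
Theorem~\ref{thm:narrow}, any fixed $m$ & any & 0.250 & 0.443 & 1.126\\
\hline
Equation~\ref{eq:count} & wide & 0.347 & 0.397 & 0.847\\
Theorem~\ref{thm:main} (sharp) & wide & 0.159 & 0.295 & 0.827\\
\hline
\end{tabular}
\caption{The limit of $n\epsilon^2/T$ when $\ln(1/\delta)/T\to\rho$.}\label{tab}
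\end{table}

\noindent{\bf (Impact of $m$)}
Our leading constants do not depend on $m$. With wide ranges, additional signals are free to
first order, which answers (Q1). The last row answers (Q2).

\medskip\noindent{\bf (Impact of $\delta$)}
The saving is largest when $\delta$ is not exponentially small in $T$. As $\rho\to\infty$,
every bound approaches $\ln(1/\delta)/(2\epsilon^2)$, the cost of testing a single model.

\section{Related Work}\label{sec:related}

\paragraph*{Exact Feedback}
Description length bounds are due to Dwork et al.~\cite{holdout} and Blum and
Hardt~\cite{ladder}. Russo and Zou~\cite{rz} give related bounds in terms of mutual
information. Attacks that combine the scores of many simple models appear
in~\cite{ladder,shaky,multiclass}, and our lower bound uses an attack of this familiar kind.
Our contribution is to show that no developer does better to first order.

\paragraph*{Randomized Feedback}
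With noisy answers, $\tilde O(\sqrt T/\epsilon^2)$ examples suffice~\cite{stability,dk}. This
is nearly optimal if the whole sample must generalize~\cite{limits}. If only the answers
must be close to the expected losses, Gribelyuk et al.~\cite{gribelyuk} obtain
$\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$. Such mechanisms need far fewer labels for large
$T$, and are preferable when approximate signals are acceptable. They give no guarantee for
the exact meter.

\paragraph*{Probabilistic Tools}
The constant $2/\pi$ is the classical efficiency of a one-bit Gaussian quantizer~\cite{max}.
We use Harg\'e's convex comparison~\cite{harge} and Zaitsev's Gaussian
approximation~\cite{zaitsev}. Lemma~\ref{lem:halasz} is a version of Hal\'asz's
inequality~\cite{halasz}, proved by the H\"older argument found in~\cite{fjz}. Separating a
few influential coordinates from a nearly Gaussian remainder is a standard idea for a single
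threshold function~\cite{servedio}.

\section{Conclusion}

We have determined the test set size of the regular meter to first order, for the 0-1 loss,
wide ranges and a small tolerance. The cost of a signal is governed by the geometry of a
threshold test, and it is smaller than the signal's description length suggests. Extending
the transfer principle to longer development cycles and to real-valued losses remains open.

\begin{thebibliography}{99}
\bibitem{stability} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.
\bibitem{ladder} A.~Blum and M.~Hardt. The Ladder: A reliable leaderboard for machine
learning competitions. In \emph{ICML}, 2015.
\bibitem{dk} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy.
In \emph{COLT}, 2022.
\bibitem{holdout} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
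Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.
\bibitem{multiclass} V.~Feldman, R.~Frostig, and M.~Hardt. The advantages of multiple
classes for reducing overfitting from test set reuse. In \emph{ICML}, 2019.
\bibitem{fjz} A.~Ferber, V.~Jain, and Y.~Zhao. On the number of Hadamard matrices via
anti-concentration. \emph{Combin. Probab. Comput.}, 31, 2022.
\bibitem{gribelyuk} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff, H.~Yu, and
S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams.
arXiv:2611.08699, 2026.
\bibitem{halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial
number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211, 1977.
\bibitem{shaky} M.~Hardt. Climbing a shaky ladder: Better adaptive risk estimation.
arXiv:1706.02733, 2017.
\bibitem{harge} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure
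and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields},
130:415--440, 2004.
\bibitem{meter} F.~A. Hubis, W.~Wu, and C.~Zhang. Quantitative overfitting management for
human-in-the-loop ML application development with ease.ml/meter. arXiv:1906.00299, 2019.
\bibitem{max} J.~Max. Quantizing for minimum distortion. \emph{IRE Trans. Inform. Theory},
6:7--12, 1960.
\bibitem{limits} K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. The limits of
post-selection generalization. In \emph{NeurIPS}, 2018.
\bibitem{rz} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using
information theory. In \emph{AISTATS}, 2016.
\bibitem{servedio} R.~A. Servedio. Every linear threshold function has a low-weight
approximator. \emph{Comput. Complexity}, 16:180--209, 2007.
\bibitem{zaitsev} A.~Yu. Zaitsev. On the Gaussian approximation of convolutions under
multidimensional analogues of S.~N. Bernstein's inequality conditions.
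\emph{Probab. Theory Related Fields}, 74:535--566, 1987.
\end{thebibliography}

\appendix
\section{Theoretical Results}

\subsection{Two Published Inequalities}

\begin{fact}[Harg\'e~\cite{harge}]\label{fact:harge}
Let $X$ be a Gaussian vector with identity covariance and any mean, conditioned on a convex
set of positive measure. Let $G$ be a standard Gaussian vector of the same dimension. Then
$\E F(X-\E X)\le\E F(G)$ for every convex function $F$.
\end{fact}

\begin{fact}[Zaitsev~{\cite[Theorem 1.1]{zaitsev}}]\label{fact:zaitsev}
There is an absolute constant $c_0$ with the following property. Let $X$ be a sum of
independent centered random vectors in $\R^d$, each of norm at most $\tau$. Let $Y$ be
Gaussian with the same mean and covariance. For every Borel set $B$ and every $\lambda>0$,
\[
 \Pr[X\in B]\le\Pr[Y\in B^\lambda]+c_0d^{5/2}\exp\Bigl(-\frac{\lambda}{c_0d^{5/2}\tau}\Bigr),
\]
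where $B^\lambda$ is the Euclidean $\lambda$-neighborhood of $B$. The same holds with $X$
and $Y$ exchanged.
\end{fact}

We apply Fact~\ref{fact:zaitsev} only to the centered counts of at most $T$ functions with
values in $\{0,1\}$, taking $\tau=\sqrt T$ and $\lambda=T^6$. The error term is then at most
$e^{-T^2}$ for large $T$.

\subsection{An Anti-Concentration Bound}

\begin{lemma}\label{lem:halasz}
Let $q_1,\dots,q_d$ be 0-1 functions, and let $8d\le L\le n$. Suppose that
$\Pr[q_j(x_1)\ne h(x_1)]>L/n$ for every $j$ and every $h$ in the linear span of
$1,q_1,\dots,q_{j-1}$. Then, for all integers $z_1,\dots,z_d$,
\[
 \Pr[N(q_j)=z_j\text{ for all }j]\le(4d/L)^{d/2}+e^{-L/8}.
\]
\end{lemma}

\begin{proof}
Write $\mathbf q=(q_1,\dots,q_d)$. Generate $x_i$ by drawing two independent examples
$x_i^+,x_i^-$ and selecting one with a fair sign $\sigma_i$. Given the pairs, the event in
question prescribes the value of $\sum_i\sigma_iv_i$, where
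$v_i=\mathbf q(x_i^+)-\mathbf q(x_i^-)\in\mathbb Z^d$.

Let $t\in\R^d$ be nonzero. Apply the hypothesis at the last nonzero coordinate of $t$. It
shows that $\ip{t}{\mathbf q}$ differs from any given constant with probability more than
$L/n$. Hence $v_i$ lies outside any given proper subspace with probability more than $L/n$.

Scan $v_1,\dots,v_n$ in order, keep each vector that extends the current partial basis, and
start a new basis whenever one is complete. The number of kept vectors stochastically
dominates $\mathrm{Bin}(n,L/n)$. It is therefore at least $L/2$, except with probability
$e^{-L/8}$. In that case the vectors contain disjoint bases $B_1,\dots,B_k$, for an even
number $k\ge L/(2d)-2\ge L/(4d)$.

Let $dt$ be the uniform probability measure on the torus $(\R/2\pi\mathbb Z)^d$. By Fourier
inversion and H\"older's inequality, each value of $\sum_i\sigma_iv_i$ has conditional
probability at most
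\[
 \int\prod_i|\cos\ip{t}{v_i}|\,dt
 \le\prod_{b=1}^k\Bigl(\int\prod_{v\in B_b}\cos^k\ip{t}{v}\,dt\Bigr)^{1/k}
 =\Bigl(2^{-k}\binom{k}{k/2}\Bigr)^d\le k^{-d/2}.
\]
The equality holds because a nonsingular integer matrix preserves the uniform measure on
the torus.
\end{proof}

\subsection{Proofs of Theorems}

\subsubsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

\begin{proof}
Consider a submission with loss function $q$ and validation loss $c$. As a function of the
count, its signal changes only at the $2m-2$ points $n(c\pm r_i)$ with $1\le i<m$. On integer
counts it is therefore determined by at most $2m-2$ half-integer cuts. This describes the
interaction by a $(2m-1)$-ary tree.

If the ranges are wide, these points are more than $2n\epsilon$ apart. The counts within
$n\epsilon$ of $n\mu(q)$ then produce at most two signals, separated by one cut. Give the
node one child for each of these signals, or one arbitrary child if there is no such count.
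The interaction follows this binary tree until it reaches the first model that overfits.

For each $t\le T$, truncate the tree at depth $t-1$. Label the leaves by their loss functions
$q$ in one copy, and by $1-q$ in another. These $2T$ trees have the stated properties.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

\begin{proof}
For (a), fix $s>0$. Put $R=\varphi/\Phi$, $\tau=s/R(s)$ and $\kappa=1+1/\tau$. Define the
weight of a convex set $Q$ by
\[
 W(Q)=\sup_\theta\ e^{-\kappa\|\theta\|^2/2}\,\E\bigl[\mathbf 1_Q(G)\,e^{\ip{\theta}{G}}\bigr]
 =\sup_\theta\ e^{-\|\theta\|^2/(2\tau)}\Pr[G+\theta\in Q].
\]
The supremum is attained. The whole space has weight $1$, and null sets have weight $0$.

\medskip\noindent\textbf{\underline{I. Split the whole space.}}
The halfspace $\{G_1\ge-v\}$ has weight
\[
 \omega(v)=\max_y\ \Phi(y)\,e^{-(y-v)^2/(2\tau)},
\]
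and its complement has weight $\omega(-v)$. We claim that
$\omega(v)+\omega(-v)\le2\omega(0)$.

The function $R$ is decreasing, since $\Phi$ is log-concave. So the maximizer $y=y(v)$ is the
unique solution of $v=y-\tau R(y)$, and it is smooth and increasing in $v$. Differentiating
at the maximizer gives
\[
 \omega'(v)=\omega(v)R(y)=\varphi(y)\,e^{-\tau R(y)^2/2}
 =\frac1{\sqrt{2\pi}}\exp\Bigl(-\frac{v^2+\tau\,(y+R(y))^2}{2(1+\tau)}\Bigr).
\]
The last step uses $(1+\tau)(y^2+\tau R^2)=(y-\tau R)^2+\tau(y+R)^2$. Now $y+R(y)=\psi'(y)$.
This is positive and increasing on $\R$, because $\psi$ is the logarithmic moment generating
function of a positive variable. Hence $\omega'(v)\le\omega'(-v)$ for $v\ge0$, which proves
the claim.

Our choice of $\tau$ gives $y(0)=s$. Thus any halfspace and its complement have total weight
at most
\[
 b:=2\omega(0)=2\Phi(s)\,e^{-s^2/(2\tau)}=e^{\psi(s)-\kappa s^2/2}.
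\]
Note that $b\ge2\Phi(0)=1$.

\medskip\noindent\textbf{\underline{II. Split a convex set.}}
Let $Q$ be a convex set of positive measure, split into $Q_0$ and $Q_1$. Let $\theta$ attain
$W(Q)$, and let $X$ be $G+\theta$ conditioned to lie in $Q$. The first-order condition at
$\theta$ is $\E X=\kappa\theta$. Writing the parameter for $Q_i$ as $\theta+h$, we obtain
\[
 \frac{W(Q_i)}{W(Q)}=\sup_h\ \E\bigl[\mathbf 1_{Q_i}(X)\,e^{\ip{h}{X-\E X}-\kappa\|h\|^2/2}\bigr].
\]
Let $h_0$ and $h_1$ attain these suprema. The function
$F(z)=\max_{i}e^{\ip{h_i}{z}-\kappa\|h_i\|^2/2}$ is convex, so Fact~\ref{fact:harge} gives
\[
 \frac{W(Q_0)+W(Q_1)}{W(Q)}\le\E F(X-\E X)\le\E F(G).
\]
If $h_0=h_1$, the right side is at most $1$. Otherwise, the set on which $i=0$ attains the
maximum is a halfspace $U$. Then $\E F(G)\le W(U)+W(U^c)\le b$ by Step~I. In both cases
$W(Q_0)+W(Q_1)\le b\,W(Q)$.

\medskip\noindent\textbf{\underline{III. Sum over the leaves.}}
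The set of vectors that reach a node is convex. By induction, the sets $Q_\ell$ at the leaves
satisfy $\sum_\ell W(Q_\ell)\le b^T$. Taking $\theta=s\sqrt T\,u_\ell$ in the definition of
$W(Q_\ell)$ gives
\[
 \E e^{s\sqrt TZ}\le e^{\kappa s^2T/2}\sum_\ell W(Q_\ell)\le e^{T\psi(s)}.
\]
Markov's inequality completes the proof of (a).

\medskip
For (b), apply the Gram--Schmidt process to the vectors queried along the path, followed by
the leaf vector. Pad the result to exactly $T$ orthonormal vectors, adding dimensions if
needed. Each vector is determined by the coordinates of $G$ along the earlier ones. So these
$T$ coordinates are independent standard normal variables. The score is at most their
Euclidean norm, and the Chernoff bound for $\chi^2_T$ gives the result.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

\begin{proof}
Put $\alpha=\zeta/4$. Choose integers $J$ and $K\ge8$ such that
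\[
 (e^2J^2M)^{1/J}\le e^\alpha\qquad\text{and}\qquad K\alpha/4\ge A+1+\ln(4M).
\]
Define the scales $w_j=T^{(3K)^j}$ for $0\le j\le J$. We take $C\ge2(3K)^J$, so that
$w_J\le\sqrt n$. Throughout, $T$ is large in terms of $\zeta,A,M,J,K$.

\medskip\noindent\textbf{\underline{I. Classify the steps.}}
The \emph{margin} of a step is the distance from its count to the nearest cut at its node.
It is infinite if there is no cut. Call a run \emph{$j$-good} if at most $T/J$ of its margins
lie in $[w_j,w_{j+1})$. Every run is $j$-good for some $0\le j<J$. Fix $j$ and write
\[
 w=w_j,\qquad L=w^{2K},\qquad w'=w_{j+1}=w^{3K}.
\]
Along the run we keep a list of functions, which initially contains only the constant $1$.
A step with query $q$ is \emph{local} if some $h$ in the span of the list satisfies
$\Pr[q\ne h]\le L/n$. In that case we choose such a linear combination $h$ by a fixed rule,
and call $\{q\ne h\}$ the \emph{exceptional set} of the step. A step that is not local is
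\begin{itemize}
\item \emph{pinned} if its margin is less than $w$, in which case $q$ is added to the list;
\item \emph{intermediate} if its margin lies in $[w,w')$;
\item \emph{far} if its margin is at least $w'$.
\end{itemize}

\noindent\textbf{\underline{II. Few steps are pinned.}}
Let $d=\lceil\alpha T/\ln w\rceil$, which is at most $T$. Suppose that at least $d$ steps are
pinned. There are at most $M^T$ choices for the leaf, and at most $2^T$ for the positions of
the first $d$ pinned steps. These choices determine the $d$ queries, which must satisfy the
hypothesis of Lemma~\ref{lem:halasz}. Each of their counts has at most $2Mw\le w^2$ possible
values.

Since $L=w^{2K}$ and $w\ge T$, the bound of Lemma~\ref{lem:halasz} is at most $2w^{-Kd/2}$.
So the probability of at least $d$ pinned steps is at most
\begin{equation}\label{eq:pinned}
 2(2M)^Tw^{2d-Kd/2}\le2(2M)^Tw^{-Kd/4}\le2(2M)^Te^{-K\alpha T/4}\le e^{-(A+1)T}.
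\end{equation}

\noindent\textbf{\underline{III. Guess the pinned and intermediate steps.}}
Consider a $j$-good run with fewer than $d$ pinned steps. Their number is at most
$\alpha T/\ln w\le T/J$. The \emph{advice} of the run records the positions of its pinned and
intermediate steps, and the branch taken at each intermediate step. It also records the count
at each pinned step, as the index of a cut and an offset from that cut. The number of possible
advice strings is at most
\[
 (eJ)^{2T/J}\,M^{T/J}\,(w^2)^{\alpha T/\ln w}\le e^{3\alpha T}.
\]

Fix one advice string. Prune the tree by following the advised branch at each recorded
position, and discard any path on which the advice is not applicable. At each remaining node,
the path and the advice determine the list. They also determine an advised count $z(h)$ for
every linear combination $h$ of the list. So they determine which unrecorded steps are local.
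We declare the other unrecorded steps far.

For a leaf $\ell$ of the pruned tree, with function $f_\ell$, define two kinds of events.
\begin{itemize}
\item $\Loc_\ell$: at each local step on the path to $\ell$, the number $z(h)+N(q-h)$ lies in
the interval of the branch towards $\ell$.
\item $\Far_\ell(r)$: at each far step on this path, $N(q)$ lies in the interval of the branch
towards $\ell$, with margin at least $r$. In addition,
$N(f_\ell)-n\mu(f_\ell)>y\sqrt n/2-w'+r$.
\end{itemize}
A run that has this advice, ends at $\ell$, and has $Z>y$ belongs to
$\Loc_\ell\cap\Far_\ell(w')$.

\medskip\noindent\textbf{\underline{IV. Decouple the two events.}}
Fix $\ell$, and let $E$ be the union of the exceptional sets on its path. This is a fixed set
of probability $p\le TL/n<1$. The event $\Loc_\ell$ depends only on the test examples in $E$.

Generate each $x_i$ from three independent variables: a Bernoulli$(p)$ bit $b_i$, an example
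$x_i^{\rm in}$ conditioned on $E$, and an example $x_i^{\rm out}$ conditioned on $E^c$. Take
$x_i=x_i^{\rm in}$ if $b_i=1$, and $x_i=x_i^{\rm out}$ otherwise. (If $p=0$, then
$x_i^{\rm in}$ is not needed.) Build a second test set in the same way, from the same
$x_i^{\rm out}$ and from independent copies of $b_i$ and $x_i^{\rm in}$.

The second set has the original distribution and is independent of $\Loc_\ell$. The number of
positions where the two sets differ is bounded by a $\mathrm{Bin}(2n,p)$ variable. Its mean is
at most $2TL\le w'/12$. By the Chernoff bound, it exceeds $w'/2$ with probability at most
$2^{-w'/2}\le e^{-T^2}$. Changing $w'/2$ examples changes the count of a 0-1 function by at
most $w'/2$. Therefore
\begin{equation}\label{eq:decouple}
 \Pr[\Loc_\ell\cap\Far_\ell(w')]\le\Pr[\Loc_\ell]\,\Pr[\Far_\ell(w'/2)]+e^{-T^2}.
\end{equation}

\noindent\textbf{\underline{V. Pass to a Gaussian tree.}}
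The centered functions $q-\mu(q)$ in the tree, including those at the leaves, span a
finite-dimensional subspace of $L^2$ of the data distribution. Let $G$ be a standard Gaussian
vector in this subspace, independent of the test set. Put
\[
 N^G(q)=n\mu(q)+\sqrt n\,\ip{G}{q-\mu(q)}.
\]
These variables have the same means and covariances as the counts. Define $\Far^G_\ell(r)$
with $N^G$ in place of $N$. The event $\Far_\ell$ involves at most $T$ counts, and
$T^6\le w'/4$. So Fact~\ref{fact:zaitsev} gives
\begin{equation}\label{eq:clt}
 \Pr[\Far_\ell(w'/2)]\le\Pr[\Far^G_\ell(w'/4)]+e^{-T^2}.
\end{equation}

Now traverse the pruned tree, answering each local step by $z(h)+N(q-h)$ and each far step by
$N^G(q)$. For each fixed test set, this is an $M$-ary Gaussian tree of depth less than $T$.
Give leaf $\ell$ the vector $u_\ell=2(f_\ell-\mu(f_\ell))$, which has norm at most $1$, and end
each discarded path with the zero vector. On $\Loc_\ell\cap\Far^G_\ell(w'/4)$ the traversal
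reaches $\ell$. Its score then exceeds $y-2$, because $w'\le\sqrt n$. These events are disjoint
for different leaves, so
\begin{equation}\label{eq:hybrid}
 \sum_\ell\Pr[\Loc_\ell]\,\Pr[\Far^G_\ell(w'/4)]\le\Gamma_M(y-2).
\end{equation}

Finally, combine Equations~\ref{eq:pinned}--\ref{eq:hybrid} and sum over leaves, advice strings
and scales:
\[
 \Pr[Z>y]\le J\Bigl(e^{-(A+1)T}+e^{3\alpha T}\bigl(\Gamma_M(y-2)+2M^Te^{-T^2}\bigr)\Bigr).
\]
For large $T$ this is at most $e^{\zeta T}\,\Gamma_M(y-2)+e^{-AT}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:narrow}}\label{app:upper}

\begin{proof}
Let $(M,I_*,a_*)$ be $(2,I,a)$ for Theorem~\ref{thm:main}, and $(2m-1,\bar I,\bar a)$ for
Theorem~\ref{thm:narrow}. In both cases $I_*$ is convex and $I_*(x)\le x^2/2$. Also,
$\Gamma_M(x\sqrt T)\le e^{-TI_*(x)}$ by Proposition~\ref{prop:gauss}. Put
$x=2\epsilon\sqrt{n/T}$, so that $x\ge\sqrt{1+\eta}\,a_*(\rho)$.

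Suppose first that $\eta\rho\ge\ln(2M)$. Since $a_*(\rho)^2\ge2\rho$, we have
$2n\epsilon^2\ge(1+\eta)\rho T$. Equation~\ref{eq:count} then bounds the probability of
overfitting by $e^{-\rho T}=\delta$.

Otherwise, set
\[
 \beta=\tfrac12\bigl(\sqrt{1+\eta}-1\bigr)a_*(0),\qquad
 \zeta=\tfrac12I_*\bigl(a_*(0)+\beta\bigr)>0,\qquad A=1+\ln(2M)/\eta.
\]
For large $T$ we have $x-2/\sqrt T\ge a_*(\rho)+\beta$. Convexity gives
$I_*(a_*(\rho)+\beta)\ge\rho+2\zeta$. Moreover $n\ge T/(2\pi\epsilon^2)\ge T^{2C}$, so
Proposition~\ref{prop:transfer} applies once $C$ is large. Apply it with $y=x\sqrt T$ to each
tree of Lemma~\ref{lem:tree}. The probability of overfitting is at most
\[
 2T\bigl(e^{\zeta T}e^{-(\rho+2\zeta)T}+e^{-AT}\bigr)
 \le2T\bigl(e^{-\zeta T}+e^{-T}\bigr)\,\delta,
\]
which is at most $\delta$ for large $T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

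\begin{proof}
Suppose that no constant $C$ works. Then there is a sequence of instances with $T\to\infty$ and
$\epsilon\le T^{-15}$, each with a sufficient size $n\le(1-\eta)n_0$. Passing to a subsequence,
assume that $\rho\to\rho_\infty\in[0,\infty]$.

We use binary classification, with inputs uniform on $[0,1]$ and all labels $0$. The loss of a
model is then the indicator of any measurable set the developer chooses. The validation inputs
form a finite set, on which she can change her predictions without affecting the test loss.
With a validation set of suitable size, she can therefore give all her models any fixed rational
validation loss $c\in[0,1]$.

If $n<T^{14}$, a model with $\mu(q)=1/(2n)$ always has $|\Delta_H|\ge1/(2n)>\epsilon$. So
$n\ge T^{14}$.

\medskip\noindent\textbf{\underline{I. The case $\rho_\infty<\infty$.}}
Divide $[0,1]$ into $k=T-1$ equal cells. Let $N_t$ be the number of test examples in cell $t$,
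and put $\lambda=n/k$. Choose a rational $c$ with
$\lambda<n(c-r_1)<\lfloor\lambda\rfloor+1$. Since $r_1\le1/2$, we have $c\in[0,1]$.

For $t\le k$, the developer submits the indicator of cell $t$, with validation loss $c$. Unless
this model already overfits, its signal is $1$ exactly when $N_t>\lambda$. She then submits the
indicator of the union of the cells with signal $1$. If no earlier model overfits, then
\[
 n\Delta_{H_T}=\sum_t(N_t-\lambda)_+=\frac12\sum_t|N_t-\lambda|.
\]
So the test set overfits whenever $\sum_t|N_t-\lambda|>2n\epsilon$.

Let $\mathbf g=(g_1,\dots,g_k)$ be a standard Gaussian vector, and let $\bar g$ be the average of
its coordinates. The vector $(N_t-\lambda)_t$ has the same covariance as
$\sqrt\lambda\,(g_t-\bar g)_t$. A Euclidean change of $T^6$ changes the $\ell_1$ norm by at most
$T^{6.5}\le\sqrt\lambda$. By Fact~\ref{fact:zaitsev}, the probability of overfitting is at least
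\begin{equation}\label{eq:attack}
 \Pr\Bigl[\sum_t|g_t-\bar g|>2k\epsilon\sqrt{n/k}+1\Bigr]-e^{-T^2}.
\end{equation}

Fix $x$ with $\sqrt{1-\eta}\,a(\rho_\infty)<x<a(\rho_\infty)$. Then
$\limsup2\epsilon\sqrt{n/k}<x$. We have $\sum_t|g_t-\bar g|\ge\sum_t|g_t|-|\sum_tg_t|$. Given the
magnitudes $|g_t|$, Chebyshev's inequality gives $|\sum_tg_t|\le2\|\mathbf g\|$ with probability
at least $3/4$. Also $\|\mathbf g\|\le k^{3/4}$, except with probability $e^{-\Omega(T^{3/2})}$.
So, for large $T$, the quantity in Equation~\ref{eq:attack} is at least
\[
 \frac34\Pr\Bigl[\sum_t|g_t|>kx\Bigr]-e^{-\Omega(T^{3/2})}.
\]
If $\rho_\infty=0$, then $x<\E|g_1|$, and this tends to $3/4$, while $\delta\le1/2$. If
$\rho_\infty>0$, then $I(x)<\rho_\infty$, and Cram\'er's theorem shows that it is
$e^{-(I(x)+o(1))T}>\delta$. In both cases $n$ is not sufficient.

\medskip\noindent\textbf{\underline{II. The case $\rho_\infty=\infty$.}}
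Equation~\ref{eq:closed} gives $2n\epsilon^2\le(1-\eta+o(1))\ln(1/\delta)$. Submit one model with
$\mu(q)=1/2$, and let $P$ be the probability that $N(q)>n/2+n\epsilon$. Put
$p=1/2+\epsilon+T^{1/4}/\sqrt n$, which tends to $1/2$. Under $\mathrm{Bin}(n,p)$, the same event
has probability $1-o(1)$ by Chebyshev's inequality. The data processing inequality for relative
entropy gives
\[
 (1-o(1))\ln\frac1P-\ln2\le n\,\mathrm{KL}\bigl(p\,\|\,\tfrac12\bigr)
 =(2+o(1))\bigl(\epsilon\sqrt n+T^{1/4}\bigr)^2\le(1-\eta+o(1))\ln\frac1\delta.
\]
Hence $P>\delta$ for large $T$, and again $n$ is not sufficient.
\end{proof}

\end{document}
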